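\documentclass{amsart}
\usepackage{amssymb,enumerate,hyperref}

\newcommand{\ind}[1]{{\mathbf 1}_{\{#1\}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diff}{\,\mathrm{d}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title[Blocking probabilities of an offloading scheme]{An elementary derivation of the limiting blocking probabilities of an offloading scheme for two data centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two data centers receive Poisson streams of requests with exponential service times, and a request that finds its own center full tries the other one with a given probability. Fricker, Guillemin, Robert and Thompson computed the limits of the equilibrium blocking probabilities when arrival rates and capacities grow in proportion, in the regime where both centers saturate. We give a short, self-contained proof of their theorem under the same hypotheses. A quadratic Lyapunov function reduces the problem to a random walk in the quarter plane. A boundary generating function of this walk has positive real part on a disk, and the formula follows from the Fourier series of its logarithm. The proof needs no averaging principle, analytic continuation, index computation or Wiener--Hopf factorization.
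\end{abstract}

\maketitle

\section{Introduction}

In fog computing, requests are served by small data centers close to the users. Such a center is easily overloaded, and a natural remedy is to pass part of its excess traffic to a neighbor. The resulting loss system has in general no product form equilibrium. Fricker, Guillemin, Robert and Thompson~\cite{FGRT} nevertheless found its blocking probabilities for two saturated centers, in the limit given by Kelly's scaling~\cite{Kelly}. Their main result, Theorem~3 of~\cite{FGRT}, is Theorem~\ref{TheoLoss} below. The purpose of this paper is to prove it by elementary means.

\subsection*{Earlier Approaches}
The proof in~\cite{FGRT} first applies the averaging method of Hunt and Kurtz~\cite{HK}, together with couplings, to show that the numbers of idle servers behave like the coupled processors of Fayolle and Iasnogorodski~\cite{FI}. The boundary generating functions of this random walk are continued meromorphically by the theory of~\cite{FIM}. They satisfy a Riemann--Hilbert problem, whose index vanishes by a theorem of~\cite{FI}. The problem is solved by a Cauchy integral, which is then continued across its contour.

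For coupled workload processes there is a second method, due to Cohen and Boxma~\cite{CB}, and put in a compact and general form by Boxma and Ivanovs~\cite{BI}. It combines the Wiener--Hopf factorizations of two auxiliary processes with Liouville's theorem. These two works do not deal with the loss system or its scaling limit.

\subsection*{A Proof by Positivity}
We work at equilibrium throughout. One drift inequality gives the convergence of the invariant distributions, and a geometric tail bound shows that all series converge wherever they are needed. The main step is Lemma~\ref{lemPos}. On a certain circle, the kernel equation expresses one unknown function $F$ as an explicit multiple of the other one, $G$. The boundary condition of~\cite{FGRT} records that $G$ is real there. We use the fact that it is \emph{positive}. Together with a monotonicity in the angle, this confines $F$ to the right half-plane. So $\log F$ is analytic in the disk, with a known imaginary part on the boundary.

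Several ingredients are borrowed. The circle, and the elimination of $G$ on it, come from~\cite{FI}, and $F$ is a constant multiple of the function $F_Y$ of~\cite{FGRT}. Our form of the kernel equation and our normalization at a real zero of the kernel are discrete counterparts of those in~\cite[Section~5]{BI} and~\cite{Iv}, where the unknown functions are also transforms of positive measures. For a related model with one-way overflow, Guillemin and Thompson~\cite{GT} use the same angular parameter, and they obtain a null index from the sign of a real part. Quadratic Lyapunov functions in the quadrant were studied by Fayolle~\cite{Fay}, and uniform drift bounds are a standard route to tightness, see~\cite{GZ}. Recovering a function without zeros from its argument on a circle is classical~\cite{Gakhov}. No result of these references is assumed. We use only basic facts on Markov chains and Poisson arrivals, Cauchy's formula, and the minimum principle for harmonic functions.

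Section~\ref{model} describes the system and proves the convergence of its equilibrium. Section~\ref{walk} derives the kernel equation. Section~\ref{bvp} computes $F$ and ends with the blocking probabilities.

\section{The model and its scaling limit}\label{model}

\subsection{Model}
Throughout, $i\in\{1,2\}$ and $j=3-i$. Fix $\lambda_i,\mu_i,c_i>0$ and $p_i\in[0,1]$. Center~$i$ has $C_i^N=\lfloor Nc_i\rfloor$ exponential servers of rate $\mu_i$. Requests of class~$i$ arrive there as a Poisson process of rate $N\lambda_i$. A request that finds center~$i$ full is sent to center~$j$ with probability $p_i$. It is lost if it is not sent, or if center~$j$ is full as well. Arrivals, services and routing decisions are independent. Put
\[
a_i=\mu_ic_i,\qquad D_i=\lambda_i-a_i+p_j(\lambda_j-a_j),\qquad
\kappa=1-p_1p_2,\qquad r=\sqrt{\lambda_2/a_2}.
\]
We assume from now on the saturation condition of~\cite{FGRT}:
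\begin{equation}\tag{E}
\begin{cases}\lambda_2<a_2,\\ D_2>0,\end{cases}
\quad\text{or}\qquad
\begin{cases}\lambda_1<a_1,\\ D_1>0,\end{cases}
\quad\text{or}\qquad
\begin{cases}\lambda_1>a_1,\\ \lambda_2>a_2.\end{cases}
\end{equation}
In the first case $p_1>0$ and $\lambda_1>a_1$, so $D_1\ge D_2$. The second case is symmetric. Hence in all three cases
\[
D_1>0,\qquad D_2>0,\qquad r\ne1.
\]

Let $m=(m_1,m_2)$ be the vector of the numbers of idle servers, and let $e_1,e_2$ be the unit vectors. This vector is a finite irreducible Markov chain. It jumps to $m+e_i$ at rate $Na_i^N(m)$ and to $m-e_i$ at rate $Nb_i(m)$, where
\[
a_i^N(m)=\frac{\mu_i(C_i^N-m_i)}{N}\le a_i,\qquad
b_i(m)=\bigl(\lambda_i+p_j\lambda_j\ind{m_j=0}\bigr)\ind{m_i>0}.
\]
Write $NQ_N$ for its generator and $\pi^N$ for its invariant distribution, viewed as a measure on $\N^2$. Since Poisson arrivals see time averages, the equilibrium blocking probability of class~$i$ is
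\begin{equation}\label{betaN}
\beta_i^N=(1-p_i)\pi^N(m_i=0)+p_i\pi^N(0,0).
\end{equation}

\subsection{A random walk in the quadrant}
For fixed $m$, the rate $a_i^N(m)$ tends to $a_i$ as $N\to\infty$. This leads to the following process.

\begin{definition}
The limiting random walk is the Markov chain on $\N^2$ with generator
\[
Qf(m)=\sum_{i=1}^2\Bigl(a_i\bigl[f(m+e_i)-f(m)\bigr]+b_i(m)\bigl[f(m-e_i)-f(m)\bigr]\Bigr).
\]
\end{definition}

Its behavior on the axes is described by the functions
\[
w_i=\lambda_i-b_i+p_j(\lambda_j-b_j).
\]
Inspection of the rates gives
\begin{equation}\label{w}
w_i(m)=
\begin{cases}
0&\text{if } m_i>0,\\
\kappa\lambda_i&\text{if } m_i=0,\ m_j>0,\\
\lambda_i+p_j\lambda_j&\text{if } m=(0,0).
\end{cases}
\end{equation}

\subsection{Convergence at equilibrium}

\begin{proposition}\label{propConv}
Under Condition~\textup{(E)}, the limiting random walk has a unique invariant distribution $\pi_c$, and $\pi^N\to\pi_c$ in total variation.
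\end{proposition}

\begin{proof}
Choose $\varepsilon>0$ with $\varepsilon a_j<D_i$ for $i=1,2$. Put $q_i=p_i+\varepsilon$ and
\[
V(m)=\frac{m_1^2}{2q_2}+m_1m_2+\frac{m_2^2}{2q_1},
\]
so that $V(m\pm e_i)-V(m)=\pm(m_i/q_j+m_j)+1/(2q_j)$. The function $V$ increases in each coordinate, $a_i^N\le a_i$, and the $b_i$ are bounded. Hence, on the state space of the $N$th chain and for a constant $M$ independent of $N$,
\[
Q_NV\le QV\le M-\sum_{i=1}^2\frac{m_i}{q_j}\bigl[b_i-a_i+q_j(b_j-a_j)\bigr].
\]
The bracket equals $D_i-w_i+\varepsilon(b_j-a_j)$. By~\eqref{w}, it is at least $D_i-\varepsilon a_j>0$ when $m_i>0$. Since $Q_NV$ has mean zero under $\pi^N$, the mean of $m_1+m_2$ under $\pi^N$ is bounded in $N$.

The sequence $(\pi^N)$ is thus tight, which on a countable set means relatively compact in total variation. Each balance equation involves at most five states and passes to the limit, so every limit point is an invariant distribution for $Q$. As $Q$ is irreducible with bounded rates, it has at most one such distribution.
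\end{proof}

\section{Generating functions of the limiting random walk}\label{walk}

\subsection{The kernel equation}
Let $\E$ denote expectation when $m$ has law $\pi_c$, and define
\[
P(x,y)=\E\bigl(x^{m_1}y^{m_2}\bigr),\qquad
F(y)=\E\bigl(w_1(m)y^{m_2}\bigr),\qquad
G(x)=\E\bigl(w_2(m)x^{m_1}\bigr).
\]
For $x,y\ne0$ we write $\xi=1/x-1$ and $\eta=1/y-1$. We also set
\[
k_i(z)=(1/z-1)(\lambda_i-a_iz)=a_iz+\lambda_i/z-\lambda_i-a_i.
\]

\begin{lemma}\label{lemKer}
One has $F(1)=D_1$ and $G(1)=D_2$. The three series converge absolutely for $|x|\le1$ and $|y|\le\max(1,r)$. For nonzero $x,y$ in this range,
\begin{equation}\label{kernel}
\kappa\bigl(k_1(x)+k_2(y)\bigr)P(x,y)=(\xi-p_1\eta)F(y)+(\eta-p_2\xi)G(x).
\end{equation}
\end{lemma}

\begin{proof}
Equality of the flows out of and into the set $\{m_i\le n\}$ reads
\[
a_i\,\pi_c(m_i=n)=\E\bigl(b_i\ind{m_i=n+1}\bigr).
\]
Summing over $n$ gives $\E (b_i)=a_i$, whence $\E (w_i)=D_i$. Since $b_2\ge\lambda_2$ when $m_2>0$, the same equality gives $\pi_c(m_2=n)\le r^{-2n}$. This proves the convergence for $|y|\le r$ when $r>1$. For $|y|\le1$ it is clear.

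For $f(m)=x^{m_1}y^{m_2}$ we have
\[
Qf=\bigl[k_1(x)+k_2(y)-\xi(\lambda_1-b_1)-\eta(\lambda_2-b_2)\bigr]f.
\]
Multiplying the balance equation at $m$ by $f(m)$ and summing gives $\E(Qf)=0$, all sums being absolutely convergent. Finally, $\kappa(\lambda_i-b_i)=w_i-p_jw_j$ by the definition of $w_i$, while $\E(w_1f)=F(y)$ and $\E(w_2f)=G(x)$ by~\eqref{w}. This yields~\eqref{kernel}.
\end{proof}

The coefficients of $F$ and $G$ are nonnegative by~\eqref{w}, and their sums $D_1$ and $D_2$ are positive. Therefore
\begin{equation}\label{pos}
F(r)>0\qquad\text{and}\qquad G(x)>0\quad\text{for }0<x\le1.
\end{equation}

\subsection{A curve of zeros of the kernel}\label{zeros}
Let $y=re^{\ii\theta}$ with $0\le\theta\le\pi$. Then $\lambda_2/\bar y=a_2y$, so that
\begin{equation}\label{circle}
\lambda_2\bar\eta=a_2y-\lambda_2,\qquad
-k_2(y)=\lambda_2|\eta|^2=\lambda_2+a_2-2a_2r\cos\theta.
\end{equation}
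The last quantity increases with $\theta$, and it is positive because $r\ne1$. Put $x_*=\min(1,\lambda_1/a_1)$. The function $k_1$ maps $(0,x_*)$ onto $(0,\infty)$ with negative derivative. Hence there is a unique $x=X(\theta)\in(0,x_*)$ with $k_1(x)+k_2(y)=0$, that is,
\begin{equation}\label{curve}
\xi(\lambda_1-a_1x)=\lambda_2|\eta|^2.
\end{equation}
The function $X$ is smooth and strictly decreasing.

The result of~\cite{FGRT} is expressed through the polynomials
\begin{align*}
B(x)&=a_1x^2-(\lambda_1+\lambda_2+a_1+a_2)x+\lambda_1,\\
\Delta_2(x)&=B(x)^2-4a_2\lambda_2x^2,\\
h_1(x,y)&=-a_2xy^2-B(x)y-\lambda_2x,\\
R_Y(x)&=p_1(1-p_2)a_1x^2+\bigl(p_1p_2(a_1+a_2)-(1-p_2)(\lambda_2+p_1\lambda_1)\bigr)x\\
&\qquad-p_2(\lambda_2+p_1\lambda_1).
\end{align*}
Since $B(x)=x(k_1(x)-\lambda_2-a_2)$, for $x=X(\theta)$ we have
\begin{equation}\label{polar}
B(x)=-2a_2rx\cos\theta,\qquad \sqrt{-\Delta_2(x)}=2a_2rx\sin\theta.
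\end{equation}
Moreover, $\Delta_2(x)=0$ if and only if $k_1(x)=\lambda_2+a_2\pm2a_2r$. As $k_1\le0$ on $[x_*,1]$, the roots of $\Delta_2$ in $(0,1)$ are exactly $x_1=X(\pi)$ and $x_2=X(0)$. Following~\cite{FGRT}, we define, for $x\in[x_1,x_2]$ and real $y\ne\pm r$,
\begin{align}
\Theta_Y(x)&=\arctan\frac{\kappa\sqrt{-\Delta_2(x)}}{\kappa B(x)-2R_Y(x)},\label{Theta}\\
\varphi_Y(y)&=\exp\left(\frac y\pi\int_{x_1}^{x_2}\frac{(a_1x^2-\lambda_1)\Theta_Y(x)}{x\,h_1(x,y)}\diff x\right).\label{phi}
\end{align}
Here $\arctan$ is the principal branch. The denominator in~\eqref{Theta} will be shown to be positive.

\section{Boundary values and blocking probabilities}\label{bvp}

\subsection{The argument on the circle}

\begin{lemma}\label{lemPos}
If $\kappa>0$, then $\Re F(y)>0$ for $|y|\le r$, and the principal argument of $F$ satisfies
\[
\arg F(re^{\ii\theta})=\Theta_Y(X(\theta)),\qquad 0\le\theta\le\pi.
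\]
\end{lemma}

\begin{proof}
At $x=X(\theta)$ and $y=re^{\ii\theta}$, Equation~\eqref{kernel} becomes
\[
(\xi-p_1\eta)F(y)=(p_2\xi-\eta)G(x),
\]
where $\xi>0$, and $G(x)>0$ by~\eqref{pos}. The factor $\xi-p_1\eta$ is not zero, since otherwise $\eta=p_2\xi$ and so $\kappa\xi=0$. Thus $F(y)$ is a positive multiple of
\[
W(\theta)=\frac{\lambda_2}{\xi}(p_2\xi-\eta)(\xi-p_1\bar\eta)
=p_2\lambda_2\xi+p_1(\lambda_1-a_1x)-\lambda_2\eta-p_1p_2\lambda_2\bar\eta,
\]
the second equality being due to~\eqref{curve}. By~\eqref{circle},
\begin{align*}
\Re W(\theta)&=p_2\lambda_2(1/x-1)+p_1(\lambda_1-a_1x)+(1+p_1p_2)(\lambda_2-a_2r\cos\theta),\\
\Im W(\theta)&=\kappa a_2r\sin\theta.
\end{align*}
Both $x$ and $\cos\theta$ decrease with $\theta$, so each of the three terms of $\Re W$ is nondecreasing. Also $W(0)>0$, because $F(r)>0$. Hence $\Re F>0$ on the upper half of the circle $|y|=r$. The same holds on the lower half by conjugation, and inside the disk by the minimum principle.

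It remains to recognize~\eqref{Theta}. By~\eqref{polar}, $2x\,\Im W=\kappa\sqrt{-\Delta_2(x)}$ and
\begin{align*}
2x\,\Re W&=2p_2\lambda_2(1-x)+2p_1x(\lambda_1-a_1x)+(1+p_1p_2)\bigl(2\lambda_2x+B(x)\bigr)\\
&=\kappa B(x)-2R_Y(x),
\end{align*}
as one sees by comparing the three coefficients. So the denominator in~\eqref{Theta} is positive, and $\arg F(y)=\arg W(\theta)=\Theta_Y(x)$.
\end{proof}

\subsection{Explicit formulas}

\begin{lemma}\label{lemF}
If $\kappa>0$, then $F(y)=F(0)\varphi_Y(y)$ for $0\le y<r$. Moreover $\varphi_Y(r^2)=\varphi_Y(1)$.
\end{lemma}

\begin{proof}
Substitute $x=X(\theta)$ in~\eqref{phi}. Differentiating $k_1(x)=\lambda_2+a_2-2a_2r\cos\theta$ and using~\eqref{polar}, we get
\[
\frac{a_1x^2-\lambda_1}{x^2}\diff x=2a_2r\sin\theta\diff\theta,\qquad
h_1(x,y)=-a_2x\,(r^2-2ry\cos\theta+y^2).
\]
As $\theta$ runs from $\pi$ to $0$, it follows that for real $y\ne\pm r$,
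\begin{equation}\label{phitheta}
\log\varphi_Y(y)=\frac2\pi\int_0^\pi\frac{ry\sin\theta}{r^2-2ry\cos\theta+y^2}\,\Theta_Y(X(\theta))\diff\theta.
\end{equation}
The fraction in the integrand has the same value at $y=1$ and at $y=r^2$, which proves the second assertion.

By Lemma~\ref{lemPos}, the principal logarithm of $F$ is analytic for $|y|<r$ and continuous for $|y|\le r$. Write $\log F(y)=\sum_{n\ge0}\gamma_n(y/r)^n$. The $\gamma_n$ are real, since $F$ has real coefficients. By Cauchy's formula they are the Fourier coefficients of $\log F(re^{\ii\theta})$, and the coefficients of negative index vanish. Hence, for $n\ge1$,
\[
\int_{-\pi}^{\pi}\log F(re^{\ii\theta})\sin(n\theta)\diff\theta=\ii\pi\gamma_n.
\]
Take imaginary parts. Since $\arg F(re^{\ii\theta})$ is odd in $\theta$, Lemma~\ref{lemPos} gives
\[
\gamma_n=\frac2\pi\int_0^\pi\Theta_Y(X(\theta))\sin(n\theta)\diff\theta.
\]
For $0\le y<r$, the series $\sum_{n\ge1}(y/r)^n\sin(n\theta)$ converges uniformly in $\theta$ to the fraction in the integrand of~\eqref{phitheta}. Therefore $\log F(y)-\log F(0)=\log\varphi_Y(y)$.
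\end{proof}

\begin{theorem}[{\cite[Theorem~3]{FGRT}}]\label{TheoLoss}
Assume Condition~\textup{(E)}, and recall that $a_i=\mu_ic_i$ and $j=3-i$. For $i=1,2$, the equilibrium blocking probability $\beta_i^N$ has a limit $\beta_i$ as $N\to\infty$. If $p_1p_2<1$, then
\begin{equation}\label{beta}
\beta_i=(1-p_i)\,\frac{\lambda_i-a_i+p_j(\lambda_j-a_j)-p_j(\lambda_j+p_i\lambda_i)\pi_c(0,0)}{\lambda_i(1-p_1p_2)}+p_i\pi_c(0,0).
\end{equation}
If $p_1=p_2=1$, where this quotient is undefined, then $\beta_i=\pi_c(0,0)$. In both cases
\begin{equation}\label{P00}
\pi_c(0,0)=
\begin{cases}
\dfrac{\lambda_1+p_2\lambda_2-a_1-p_2a_2}{(\lambda_1+p_2\lambda_2)\,\varphi_Y(1)}&\text{if }\lambda_2>a_2,\\[3ex]
\dfrac{\lambda_2+p_1\lambda_1-a_2-p_1a_1}{p_1(\lambda_1+p_2\lambda_2)\,\varphi_Y(1)}&\text{if }\lambda_2<a_2,
\end{cases}
\end{equation}
with $\varphi_Y$ given by~\eqref{phi}.
\end{theorem}

\begin{proof}
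By~\eqref{betaN} and Proposition~\ref{propConv}, $\beta_i^N$ converges to
\[
\beta_i=(1-p_i)\pi_c(m_i=0)+p_i\pi_c(0,0).
\]
By~\eqref{w}, the identity $\E(w_i)=D_i$ of Lemma~\ref{lemKer} reads
\begin{equation}\label{mean}
\kappa\lambda_i\,\pi_c(m_i=0)+p_j(\lambda_j+p_i\lambda_i)\pi_c(0,0)=D_i.
\end{equation}
The expressions for $\beta_i$ follow.

To prove~\eqref{P00}, suppose first that $\kappa>0$, and note that $F(0)=(\lambda_1+p_2\lambda_2)\pi_c(0,0)$. If $r>1$, Lemmas~\ref{lemKer} and~\ref{lemF} give
\[
D_1=F(1)=F(0)\varphi_Y(1).
\]
If $r<1$, take $(x,y)=(1,r^2)$ in~\eqref{kernel}. There $k_1(x)=k_2(y)=0$, $\xi=0$ and $\eta\neq0$, so $G(1)=p_1F(r^2)$. Since $r^2<r$, the same two lemmas give
\[
D_2=p_1F(r^2)=p_1F(0)\varphi_Y(1).
\]
These are the two lines of~\eqref{P00}.

Finally let $p_1=p_2=1$. Then $R_Y(x)=(a_1+a_2)x-\lambda_1-\lambda_2\le-D_1<0$ on $[x_1,x_2]$, so $\Theta_Y=0$ and $\varphi_Y(1)=1$. Both lines of~\eqref{P00} reduce to $D_1/(\lambda_1+\lambda_2)$, which equals $\pi_c(0,0)$ by~\eqref{mean}.
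\end{proof}

\section{Conclusion}

The two halves of the proof rest on the same pair of functions $w_1,w_2$. Because $w_i$ vanishes off the axis $m_i=0$, a quadratic function has negative drift far from the origin, uniformly in $N$, and the kernel equation has only two boundary terms. Because $w_i$ is nonnegative, the kernel equation determines the argument of $F$ on a circle and keeps it in $(-\pi/2,\pi/2)$. This treats the three cases of Condition~(E) together, with no relabeling of the centers. It also shows that the principal branch of the arctangent is the correct one in the formula of~\cite{FGRT}.

\end{document}
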